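# Fine-Grained Change Point Detection with Few Documents per Period: A Threshold and Its Price in Document Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-grained change point detection asks when each individual topic of a dynamic corpus changes. The consistency theory of the TOPIC-PYP model (Wang et al., 2025) lets both the number $D$ of documents per period and their length $N$ diverge. We determine how far $D$ can be reduced. We consider a fixed number $K\ge2$ of topics with symmetric Dirichlet weights, at most $r$ of which change in any of $T$ periods. The topic segments are linearly independent, with a sufficiently small fixed lower bound on their conditioning. The vocabulary size exceeds $KT$ and is polynomial in $T$, and the first and last periods contain at least $K$ documents. In this setting, the lifetimes of the segments can be recovered from long documents if and only if $D\ge r$. The minimax document length is $T^{\Theta(1)}$ if $D>r$ or $D\ge K$. It is $\exp\{\Theta(\sqrt T)\}$ if $D=r=K-1$, and $\exp\{\Theta(T)\}$ if $D=r\le K-2$. For fixed $T$ and almost every choice of topics, the TOPIC-PYP posterior also attains the threshold $D=r$.

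**Keywords:** Change Point Detection, Lyapunov Exponents, Minimax Lower Bounds, Posterior Consistency, Topic Models

## 1. Introduction

The themes of a text stream rarely change together. One topic may acquire a new meaning while the others stay as they were. A useful summary of the stream should therefore report how long each version of each topic lasted.

Wang et al. (2025) proposed TOPIC-PYP for this task. The model gives every topic its own change points and generates documents as in latent Dirichlet allocation (Blei et al., 2003). Their Theorem 1 asserts posterior consistency for the change points when the horizon $T$ is fixed and both $D$ and $N$ diverge. They also caution that changes should not be too frequent, without specifying a limit.

There is reason to expect that $D$ must be large. A few documents, however long, do not in general determine the topics (Tang et al., 2014; Nguyen, 2015), and fewer than $K$ documents do not even span them. However, most topics survive from one period to the next. The relevant count might therefore be the number of topics that change.

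In this work, we prove that it is, for linearly independent segments and with at least $K$ documents at each end of the stream. If at most $r$ topics change at a time, then $r$ documents per period are necessary and sufficient. Our main result gives the price of working at this threshold. For fixed $K$, a small fixed conditioning bound, and a polynomial vocabulary size above $KT$, the smallest sufficient document length $N^*$ is as follows.

| Documents per period | Order of $\log N^*$ |
|---|---|
| $D>r$ or $D\ge K$ | $\log T$ |
| $D=r=K-1$ | $\sqrt T$ |
| $D=r\le K-2$ | $T$ |
| $D<r$ | $\infty$ |

For example, let five topics change one at a time. Two documents of polynomial length per period recover every lifetime. One document per period also suffices, but in the worst case its length must be exponential in $T$, even when all change times are known.

Section 2 discusses earlier work. Section 3 gives the model, the estimator and the theorems. Section 4 describes the hard instances, and Section 5 concludes. All proofs are in Appendix A.

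## 2. Related Work

### 2.1 Topic models for change point detection

Lu et al. (2022) model change points shared by all topics, and Bose and Mukherjee (2021) study changes in topic proportions. Milošević and Perović (2026) develop asymptotic change point tests for text under a multinomial null model. The topic-specific formulation used here is that of Wang et al. (2025). To our knowledge, neither the number of documents it requires per period nor the corresponding document length has been determined.

### 2.2 Subspace methods for change point detection

The closest positive results concern subspace tracking. Narayanamurthy and Vaswani (2019) allow one direction to change at a time, and require more samples between changes than the dimension of the subspace. They observe that one noiseless sample reveals an added direction, whereas finding the deleted direction takes more. Our offline estimator finds deletions by also reading the stream backwards.

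Ge and Zou (2015) recover nonnegative factors by intersecting faces, each of which must contain enough observations to span it. Here no interior period need span its own topics. Zhang et al. (2026) attribute changes to the modes of a tensor factor model. Our conversion of ranks into intervals is the inclusion–exclusion device used for persistence diagrams (Cohen-Steiner et al., 2007).

### 2.3 Random recurrences

Our lower bounds borrow two mechanisms from the study of disordered systems. In a chain with random off-diagonal entries, the logarithm of a zero-energy solution is a random walk (Dyson, 1953; Eggarter and Riedinger, 1978). In wider strips, products of random matrices give exponentially decaying solutions (Furstenberg, 1963; see also Shapiro, 2021). A small singular value alone does not imply a statistical lower bound. Our contribution is to turn these solutions into well-conditioned topic models that have different lifetimes and nearly indistinguishable corpora.

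## 3. Methodology

### 3.1 Model description

Fix integers $K\ge2$, $1\le r\le K$, $D\ge1$ and $D_0\ge K$, and fix $\alpha>0$. Constants $c,C>0$ depend only on these quantities and may vary between occurrences.

There are $T\ge3$ periods. Periods $1$ and $T$ contain $D_0$ documents, and each interior period contains $D$. Let $n$ be the total number of documents. This design covers a stream with $D$ documents in every period whose first $K$ and last $K$ periods are free of changes: merge those periods and take $D_0=KD$.

The array $\mathcal I=(i_{k,t})$ has $i_{k,t}=1$ when topic $k$ starts a new segment at period $t\ge2$. Number all segments by $j=1,\ldots,S$, so that $S\le KT$. Segment $j$ has a distribution $\phi_j$ on $V$ words. Its *lifetime* $J_j$ is the interval of periods in which it is alive.

Each document independently draws $\mathrm{Dir}(\alpha,\ldots,\alpha)$ weights for the $K$ living segments. It then draws $N$ independent words from the resulting mixture. The word distributions of the documents are the columns of
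$$H=\Phi\Theta,$$
where $\Phi=(\phi_1,\ldots,\phi_S)$ and $\Theta$ is the $S\times n$ matrix of weights. Row $j$ of $\Theta$ vanishes outside $J_j$. Only the words $\mathcal W$ are observed.

Our target is the multiset of lifetimes $\mathcal B=\{J_1,\ldots,J_S\}$. The labelled array $\mathcal I$ is not identifiable. Permuting the topics leaves the likelihood unchanged, and so does exchanging the futures of two topics that change together. When $r=1$, the multiset $\mathcal B$ determines $\mathcal I$ up to a permutation of the topics.

Let $\mathcal C_\sigma$ be the class of pairs $(\mathcal I,\Phi)$ satisfying the following conditions.

**(C1)** At most $r$ topics change in each period.

**(C2)** $\|\Phi x\|_1\ge\sigma\|x\|_1$ for all $x\in\mathbb R^S$.

Condition (C2) requires $S\le V$, which Wang et al. (2025) describe as the usual situation. Define $N^*$ as the least $N$ for which some estimator satisfies $P(\widehat{\mathcal B}=\mathcal B)\ge2/3$ throughout $\mathcal C_\sigma$. Set $N^*=\infty$ if there is no such $N$.

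### 3.2 Model estimation

Let $\rho(s,t)$ be the rank of $H$ after the documents of periods $s,\ldots,t$ are deleted. Nothing is deleted when $s>t$. We show that, if $D\ge r$ and $\Phi$ has independent columns, then almost surely
$$\rho(s,t)=S-\#\{j:J_j\subseteq[s,t]\}.\tag{1}$$
The multiplicity of $[s,t]$ in $\mathcal B$ is therefore
$$\rho(s+1,t)+\rho(s,t-1)-\rho(s,t)-\rho(s+1,t-1).\tag{2}$$

Let $\widehat H$ be the matrix of empirical word frequencies. Estimate each rank by counting the singular values above $\tau=\sqrt{10n/N}$ in the corresponding submatrix of $\widehat H$. Substituting these counts in (2) defines $\widehat{\mathcal B}$. The procedure uses $O(T^2)$ singular value decompositions and needs no knowledge of $K,r,\alpha$ or $\sigma$.

For $D\ge r$, put
$$f_T=\begin{cases}\log T,&D>r\text{ or }D\ge K,\\ \sqrt T,&D=r=K-1,\\ T,&D=r\le K-2.\end{cases}$$

**Theorem 1** *Let $D\ge r$. If $N\ge V\sigma^{-2}e^{Cf_T}$, then $P(\widehat{\mathcal B}=\mathcal B)\ge0.8$ throughout $\mathcal C_\sigma$.*

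Appendix A.2 gives the proof.

### 3.3 Posterior consistency

The TOPIC-PYP prior draws $\pi_k\sim\mathrm{Beta}(\lambda_0,\lambda_1)$ and $i_{k,t}\sim\mathrm{Bernoulli}(\pi_k)$. It draws $h_k\sim\mathrm{Dir}(\gamma)$, and then draws the segments of topic $k$ independently from the Pitman–Yor process $\mathrm{PYP}(a,b,h_k)$. This prior charges every change pattern, including those that violate (C1). Write $\Pi(\cdot\mid\mathcal W)$ for the posterior.

**Theorem 2** *Fix $T$, $V$ and the hyperparameters. Suppose that $D\ge r$, and that $\mathcal I^*$ satisfies (C1) and has $S^*<V$ segments. Then, for Lebesgue-almost every $\Phi^*$,*
$$\Pi(\mathcal B=\mathcal B^*\mid\mathcal W)\to1\quad\text{almost surely as }N\to\infty.$$
*If $D<r$ and $V\ge2$, there is an $\mathcal I^*$ satisfying (C1) for which this convergence fails on a set of $\Phi^*$ of positive measure.*

The proof is in Appendix A.3. Taking $r=K$ and $V>KT$ shows that exactly $K$ documents per interior period are needed for consistency under all change patterns.

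### 3.4 Minimax document length

**Theorem 3** *There are constants $\sigma_0,c>0$ with the following property. Let $\sigma\le\sigma_0$, let $V>KT$, and let $T$ be sufficiently large. In each case below, every estimator of $\mathcal B$ succeeds with probability at most $0.55$ at some member of $\mathcal C_\sigma$:*

*(a) $D$ and $r$ are arbitrary, and $N\le cT^{1/(\alpha D)}$;*

*(b) $D=r=K-1$ and $N\le e^{c\sqrt T}$;*

*(c) $D=r\le K-2$ and $N\le e^{cT}$;*

*(d) $D<r$ and $N$ is arbitrary.*

Appendices A.4–A.7 contain the proof. Theorems 1 and 3 together give the classification announced in the introduction.

**Corollary 4** *Fix $\sigma\in(0,\sigma_0]$, and let $KT<V\le T^{O(1)}$. As $T\to\infty$, we have $\log N^*\asymp f_T$ if $D\ge r$, and $N^*=\infty$ if $D<r$.*

## 4. Hard Instances on Synthetic Corpora

Because the Dirichlet law is symmetric, its coordinates may be assigned to the living segments in any order. We call these coordinates *slots*. In an interior period, each slot has a vector of $D$ weights. For any $D+1$ slots, almost surely there is a unique $\zeta\in\mathbb R^D$ with
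$$y_0+\sum_{k=1}^D\zeta_ky_k=0,\tag{3}$$
where $y_0,\ldots,y_D$ are their weight vectors. Adding a vector $z$ to the topic in slot $0$ and $\zeta_kz$ to the topic in slot $k$ then changes no document distribution of that period.

The four parts of Theorem 3 use the following scenarios.

- **Scenario 1.** For each $i$ with $2i<T$, topic 1 changes at period $2i$ or at period $2i+1$. No other topic changes.

- **Scenario 2** ($D=r=K-1$). Period $t$ contains $r$ new segments $(t,1),\ldots,(t,r)$ and one further segment $p_t$. A bit $\xi_t$ selects the survivor: $p_{t+1}=p_t$ if $\xi_t=1$, and $p_{t+1}=(t,1)$ if $\xi_t=0$. We fix $\xi_1=0$.

- **Scenario 3** ($D=r\le K-2$). There are $r-1$ *transient* topics that change in every period, three topics that change in rotation, and $K-r-2$ constant topics. In pattern 0, period $t$ contains the rotating segments numbered $t-2,t-1,t$. Put $m=\lfloor T/2\rfloor$, $A=m-3$ and $B=m-2$. Pattern 1 differs only in that $A$ takes the place of $B$ in period $m$. Thus the two segments end in the opposite order.

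- **Scenario 4** ($D<r$). Topics $1,\ldots,D$ change at periods 2 and 3. Topic $D+1$ changes from segment $A$ to segment $B$ at period 2 in pattern 0, and at period 3 in pattern 1. There are no other changes.

All these patterns satisfy (C1). In Scenario 4, the one-period segments absorb the difference between the patterns through (3). In Scenarios 2 and 3, each adjustment forces another in a neighbouring period. The difference becomes visible only at the ends of the stream, and by then it can have decayed.

Our constructions use topics with zero entries, but this is inessential. Averaging every topic with the uniform distribution only adds noise to the words, and divides the bound in (C2) by at most three.

## 5. Conclusion and Discussion

Under (C1), (C2) and our condition on the end periods, fine-grained detection needs one document per changing topic. When $r<K$, one further document per period lowers the required length from exponential or stretched exponential to polynomial.

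Several questions remain. First, Corollary 4 determines the order of $\log N^*$ for fixed $K$, but not its leading constant. Second, the lower bounds are minimax, and typical draws from the Pitman–Yor prior may be easier. Last, the finite-sample upper bound is proved for the rank estimator. For the posterior we prove consistency only.

## Appendix A. Technical Materials

### A.1 Minors of the weight matrix

Put $\beta=\min(\alpha,1)/2$. Call a square submatrix of $\Theta$ *matchable* if its segments can be matched one-to-one with documents in which they are alive.

**Lemma 5** *A matchable $k\times k$ submatrix $M$ satisfies $E|\det M|^{-\beta}\le C^k$.*

*Proof.* Write a Dirichlet vector as $\theta=G/\|G\|_1$, where the $G_i$ are independent Gamma$(\alpha)$ variables. For $u\le1$ we have $\sup_zP(|G_i-z|\le u)\le Cu^{2\beta}$. Conditioning on all coordinates but one gives $E|\langle x,G\rangle|^{-\beta}\le C\|x\|_\infty^{-\beta}$. Since $\|G\|_1$ is independent of $\theta$, the same bound holds for $\theta$, with another constant.

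Now expand $\det M$ along one column. The coefficients are independent of that column, and one of them is, up to sign, a matchable minor of order $k-1$. Induction completes the proof. ∎

By Hadamard's inequality, every minor of $\Theta$ has absolute value at most one. Hence the entries of $M^{-1}$ are bounded by $1/|\det M|$.

Let $\mu_t$ be the smallest absolute value of any minor of the $K$-row weight matrix of period $t$. The $\mu_t$ are independent, and Lemma 5 gives
$$0<\mu_t\le1\ \text{a.s.},\qquad E\mu_t^{-\beta}\le C,\qquad P\Big(\min_t\mu_t<x\Big)\le CTx^\beta.\tag{A.1}$$

### A.2 The proof of Theorem 1

Let $\Theta_s$ consist of the columns of period $s$.

**Lemma 6** *Assume (C1) and $D\ge r$. There is an almost surely finite variable $Y$, with $P(Y\le e^{Cf_T})\ge0.95$, such that for all $t$ and all $u\in\mathbb R^S$,*
$$\max\{|u_j|:J_j\cap[1,t]\ne\emptyset\}\le Y\max_{s\le t}\|\Theta_s^\top u\|_\infty.$$

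*Proof.* By homogeneity, assume that the maximum on the right is at most one. For $s\le t$, let $U_s$ be the maximum of $|u_j|$ over the segments alive at $s$. Put $U_0=0$.

*The general bound.* The number of segments born at $s$ is at most the number of documents of that period. Solving for their coordinates gives
$$1+U_s\le(2K/\mu_s)(1+U_{s-1}).\tag{A.2}$$
This proves that $Y$ can be taken finite. Markov's inequality for $\sum_s\log(2K/\mu_s)$ gives the bound $e^{CT}$.

*The case $D\ge K$.* In a period with at least $K$ documents, $U_s\le K/\mu_s$. Now (A.1) gives the bound $T^C$.

*The case $r<D<K$.* For $s\le K$, use (A.2) and (A.1). For $s>K$, consider the window $W=[s-K+1,s]$ and truncate all lifetimes to $W$. We claim that every interval $J\subseteq W$ contains at most $D|J|$ nonempty truncated lifetimes.

If $J$ omits the first period of $W$, these segments are all born in $J$, so there are at most $r|J|$ of them. If $J$ omits the last period of $W$, they all end in $J$, and the same bound holds. If $J=W$, their number is at most $K+r(K-1)\le DK$.

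Any union of truncated lifetimes splits into maximal intervals, so the claim implies Hall's condition. Thus some matchable submatrix $M_s$, using only documents of $W$, contains every segment that meets $W$. Its order is at most $DK$, and $U_s\le DK/|\det M_s|$. Lemma 5 and a union bound over $s$ give $T^C$.

*The case $D=r=K-1$.* For $1<s<T$, let $\nu_{s,j}$ be the absolute determinant of the weight matrix of period $s$ with the living segment $j$ removed. For living segments $i$ and $j$, Cramer's rule gives
$$|u_j|\le(\nu_{s,j}/\nu_{s,i})|u_i|+K/\mu_s.\tag{A.3}$$
For each $s<T$, choose a segment $j_s$ alive at both $s$ and $s+1$. The variables $\log(\nu_{s,j_s}/\nu_{s,j_{s-1}})$ are independent, symmetric and of bounded variance. By Kolmogorov's inequality, with probability at least $0.98$ all their sums over intervals are at most $C\sqrt T$.

Iterating (A.3) from $U_1\le K/\mu_1$ then gives
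$$|u_{j_s}|\le KTe^{C\sqrt T}\big/\min_l\mu_l.$$
One more use of (A.3) bounds $U_s$ for $s<T$, and $U_T\le K/\mu_T$ when $t=T$. Together with (A.1), this gives $e^{C\sqrt T}$. ∎

Condition (C1) is invariant under time reversal, so Lemma 6 also holds for the intervals $[t,T]$.

Delete the columns of periods $s,\ldots,t$ from $\Theta$. The rows with $J_j\subseteq[s,t]$ become zero. Every other segment meets $[1,s-1]$ or $[t+1,T]$. By the two versions of Lemma 6, the remaining rows are linearly independent almost surely. This proves (1).

Moreover, with probability at least $0.9$, the remaining rows have least singular value at least $S^{-1/2}e^{-Cf_T}$, simultaneously for all $s,t$. By (C2), the least singular value of $\Phi$ is at least $\sigma/\sqrt V$. Hence all nonzero singular values of the relevant submatrices of $H$ are at least
$$\sigma(VKT)^{-1/2}e^{-Cf_T}.$$
This is at least $2\tau$ if the constant in Theorem 1 is large enough, because $f_T\ge\log T$.

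Finally, $E\|\widehat H-H\|_F^2\le n/N$, so $\|\widehat H-H\|_F<\tau$ with probability at least $0.9$. On both events, Weyl's inequality shows that all ranks are estimated correctly. ∎

### A.3 The proof of Theorem 2

**Step 1: Generic ranks.** Given $\mathcal I$, the prior of $\Phi$ is equivalent to Lebesgue measure on the product of simplices. For $a=0$, this holds because $\mathrm{PYP}(0,b,h)$ is a Dirichlet law. For $0<a<1$, take independent positive stable variables with Laplace transforms $\exp(-h_vz^a)$. Reweight their law by their sum to the power $-b$, and normalize the vector. The result has law $\mathrm{PYP}(a,b,h)$ (Pitman and Yor, 1997). Stable densities are positive on $(0,\infty)$, and mixing over $h$ preserves equivalence.

For a set $X$ of documents, the rank of $\Theta_X$ is almost surely a constant $R_{\mathcal I}(X)$, since minors are polynomials in the weights. The row space of $\Phi$ is spanned by $V-1$ generic rows and the all-ones row, which does not annihilate any column of $\Theta$. Therefore $\operatorname{rank}H_X=\min\{V,R_{\mathcal I}(X)\}$ almost surely.

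**Step 2: Identification among all patterns.** Suppose that a pattern $\mathcal I'$, not assumed to satisfy (C1), produces the same ranks of $H$ as $\mathcal I^*$. Since $S^*<V$, we have $R_{\mathcal I'}=R_{\mathcal I^*}=:R$. By (1),
$$R([1,t])+R([t,T])=S^*+K.$$

Choose $S^*$ rows of a generic $\Theta'$ that span its row space. Each rank on the left is at most the number of chosen segments meeting the corresponding interval. These two numbers add up to $S^*$ plus the number of chosen segments alive at $t$. Hence all $K$ segments alive at $t$ are chosen, and both bounds are equalities.

This holds for every $t$, so the two patterns have equally many changes in each period. Thus $\mathcal I'$ satisfies (C1), and (2) gives $\mathcal B'=\mathcal B^*$.

**Step 3: Convergence.** We use the martingale argument of Doob (1949). Let $E$ be the event that $H$ has the ranks $R$. Under the joint prior, $E$ implies $\mathcal B=\mathcal B^*$ almost surely, and $P(E\mid\mathcal I^*)=1$. Infinite documents determine $H$, so $\Pi(E\mid\mathcal W)\to\mathbf 1_E$ almost surely. Since $\mathcal I^*$ has positive prior mass, Fubini's theorem gives the first assertion.

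**Step 4: The converse.** Take the two patterns of Scenario 4, and write $H_i(\Phi,\Theta)$ for the matrix under pattern $i$, with weights indexed by slots. Apply (3) in period 2, with topic $D+1$ in slot 0. Let $F_\Theta$ add $\zeta_k(\phi_A-\phi_B)$ to the period-2 segment of topic $k$, for $k\le D$. Then
$$H_0(\Phi,\Theta)=H_1(F_\Theta\Phi,\Theta).\tag{A.4}$$
The map $F_\Theta$ is a volume-preserving shear. It sends a neighbourhood of the point with all topics uniform into the product of simplices.

Suppose that convergence held for almost every $\Phi$ under both patterns. By (A.4), on a set of $(\Phi,\Theta)$ of positive measure, the posterior would concentrate on two different multisets. This is impossible. ∎

### A.4 Two tools for the lower bounds

In Scenarios 2–4 we reveal all slot weights to the estimator, which can only help it. We then put a prior on the topics. Write TV for total variation distance.

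**Lemma 7** *Let $x$ have law $Q$ on a set $\Omega$, and let $P_i$ be the marginal law of a corpus drawn from $H_i(x)$. Suppose that the law of $Fx$ is within TV distance $\epsilon$ of $Q$. Suppose also that the entries of $H_0(x)-H_1(Fx)$ have absolute sum at most $\delta$ whenever $x,Fx\in\Omega$. Then $\mathrm{TV}(P_0,P_1)\le\epsilon+N\delta$.*

*Proof.* Couple $x,x'\sim Q$ so that $x'=Fx$ with probability at least $1-\epsilon$. Then couple the corpora word by word. ∎

We repeatedly use the following fact. Translating a uniform law on a box with side lengths $\omega_i$ by a vector $z$ changes it by at most $\sum_i|z_i|/\omega_i$ in TV.

**Lemma 8** *Let $\xi$ be uniform on a finite set $\Xi$. Suppose that all but a fraction $\epsilon_1$ of its values have a partner $\xi'\ne\xi$ with $\mathrm{TV}(P_\xi,P_{\xi'})\le\epsilon_2$. Then every estimator of $\xi$ has average success probability at most $(1+\epsilon_1+\epsilon_2)/2$.*

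*Proof.* The ordered pairs $(\xi,\xi)$ and $(\xi',\xi)$ are all distinct. Hence
$$|\Xi|\ge\sum_\xi P_\xi(\widehat\xi=\xi)+\sum_{\xi\text{ with a partner}}P_{\xi'}(\widehat\xi=\xi)\ge2\sum_\xi P_\xi(\widehat\xi=\xi)-(\epsilon_1+\epsilon_2)|\Xi|.\qquad∎$$

### A.5 The proof of Theorem 3(a)

In Scenario 1, make each segment a point mass on its own word, and choose the change times by independent fair bits. Bit $i$ affects only period $2i$. If no word of that period comes from topic 1, the bit remains fair given the corpus.

A document gives topic 1 weight at most $1/(2N)$ with probability at least $cN^{-\alpha}$. It then avoids topic 1 with probability at least $1/2$. So each period $2i$ avoids topic 1, independently, with probability at least $cN^{-\alpha D}$.

For $N\le cT^{1/(\alpha D)}$ with $c$ small, such a period exists with probability at least $0.9$. The success probability is at most $0.1+0.9/2=0.55$. ∎

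### A.6 The proof of Theorem 3(b)

In Scenario 2, let $\xi_2,\ldots,\xi_{T-1}$ be independent fair bits. The multiplicity of $[t,t]$ in $\mathcal B$ is $r-1+\xi_t$ for $1<t<T$. Hence $\mathcal B$ determines $\xi$.

**Step 1: The prior.** Let $\ell\asymp\log T$ be the integer chosen in Step 3. Independently mark each segment $(t,1)$ as *quiet* with probability $1/\ell$, and reveal the marks. All other segments are *ordinary*.

Give each segment $j$ its own word, with unit vector $e_j$, and reserve one more word $0$. Let $t_j$ be the birth period of $j$. Put
$$\phi_j=\tfrac12e_j+\sum_{v=1}^Sg_{jv}e_v+\Big(\tfrac12-\sum_{v=1}^Sg_{jv}\Big)e_0,$$
where the $g_{jv}$ are independent and uniform on $[0,\omega_{jv}]$, with
$$\omega_{jv}=\begin{cases}(20K)^{-1}(1+|t_j-t_v|)^{-2},&j\text{ ordinary},\\T^{-4},&j\text{ quiet}.\end{cases}$$
For large $T$ we have $\sum_v\omega_{jv}\le1/4$. Thus each $\phi_j$ is a distribution, and $\|\Phi x\|_1\ge\|x\|_1/4$. This prior does not depend on $\xi$.

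**Step 2: Hiding one flipped bit.** For $1<t<T$, define $\zeta_t$ by (3), with $p_t$ in slot 0 and $(t,k)$ in slot $k$. Put
$$X_t=(1-\xi_t)\log|\zeta_{t,1}|.$$
By Cramer's rule, $\|\zeta_t\|_1\le K/\mu_t$ and $|X_t|\le\log(1/\mu_t)$. Exchanging slots 0 and 1 inverts $\zeta_{t,1}$, so the $X_t$ are i.i.d. and symmetric. The weights have full support, so $\|\zeta_t\|_1$ is arbitrarily small with positive probability. In particular, $X_t$ is nondegenerate.

Suppose that $\xi_{s-1}=0$ and that $(s-1,1)$ and $(s,1)$ are both quiet. Flipping $\xi_s$ exchanges which of these two segments survives. Let $z$ be the word distribution of the new survivor minus that of the old survivor. Define
$$\psi_{s+1}=1,\qquad\psi_{t+1}=\psi_t\,\zeta_{t,1}^{\,1-\xi_t}.$$
For $s<t<T$, add $\psi_t\zeta_{t,k}z$ to $\phi_{(t,k)}$.

By induction, the flip and these additions move the topic in slot 0 of period $t$ by $\psi_tz$. By (3), no document distribution before period $T$ changes. Each one in period $T$ moves by at most $2|\psi_T|$ in $\ell_1$.

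The vector $z$ sums to zero and depends only on two unmoved segments. Conditionally on those segments, our map is a translation of the $g_{jv}$. We have $|z_v|\le1$ on the two segments' own words, and $|z_v|\le T^{-4}$ on the other words $v\ne0$. For a segment $j$ born at $t>s$, the sum $\sum_{v\ne0}|z_v|/\omega_{jv}$ is therefore at most $C(t-s)^2$ if $j$ is ordinary, and at most $CT^4$ in any case.

If the segments born in periods $s+1,\ldots,s+\ell$ are ordinary, Lemma 7 bounds the TV distance caused by the flip by
$$C_1\sum_{t=s+1}^{s+\ell}(t-s)^2|\psi_t|\|\zeta_t\|_1+C_1T^4\sum_{t=s+\ell+1}^{T-1}|\psi_t|\|\zeta_t\|_1+2D_0N|\psi_T|.\tag{A.5}$$

**Step 3: A favourable stretch.** Put $\chi=6+2/\beta$. Let $E_s$ be the event that:

- the conditions on $\xi_{s-1}$ and on the marks in Step 2 hold;
- the first term of (A.5) is at most $0.01$;
- $|\psi_{s+\ell+1}|\le T^{-\chi}$.

This event depends only on periods $s-1,\ldots,s+\ell$. We choose $\ell$ so that $P(E_s)\ge T^{-1/4}$.

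Let $\vartheta=1/(20\chi)<\beta/2$. Under a new law $\widetilde P$, let the periods after $s$ form an infinite i.i.d. sequence, each reweighted by $e^{-\vartheta X_t}/Ee^{-\vartheta X_t}$. By symmetry and nondegeneracy, $\widetilde EX_t=-d_0<0$. By (A.1), $\log^+\|\zeta_t\|_1$ is integrable under $\widetilde P$. The strong law then shows that
$$\sum_{k\ge2}k^2\,|\psi_{s+k}/\psi_{s+2}|\,\|\zeta_{s+k}\|_1<\infty\qquad\widetilde P\text{-almost surely}.$$
This series is independent of period $s+1$. With positive probability, $\xi_{s+1}=0$ and $\|\zeta_{s+1}\|_1$ is as small as we please, and then $|\psi_{s+2}|\le\|\zeta_{s+1}\|_1$. Hence the first term of (A.5) is at most $0.01$ with $\widetilde P$-probability bounded below, uniformly in $\ell$.

Set $\ell=\lceil2\chi\log T/d_0\rceil$. With $\widetilde P$-probability tending to one,
$$-2d_0\ell\le\log|\psi_{s+\ell+1}|\le-d_0\ell/2\le-\chi\log T.$$
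Since $Ee^{-\vartheta X_t}\ge1$, on this event the likelihood ratio $dP/d\widetilde P$ of the $\ell$ periods is at least $e^{-2\vartheta d_0\ell}\ge cT^{-1/5}$.

The conditions on $\xi_{s-1}$ and the marks are independent of these events. They have probability $\frac12\ell^{-2}(1-1/\ell)^\ell$. Thus $P(E_s)\ge T^{-1/4}$ for large $T$.

**Step 4: Finding a bit to flip.** Put $R_t=X_t+\cdots+X_{T-1}$, with $R_T=0$, and let $L=c_1\sqrt T$. Call $t$ a *record* if $R_t\le-L$ and $R_t\le R_{t'}$ for all $t'\ge t$.

By Donsker's theorem, we can choose $c_1$ so small that $\min_{t\ge T/2}R_t\le-2L$ with probability at least $0.98$ for large $T$. By (A.1), $\min_t\mu_t\ge T^{-2/\beta}$ with probability $1-O(1/T)$. On both events, the steps have size $O(\log T)$. There are then at least $c\sqrt T/\log T$ records in $[T/2,T]$.

Expose the periods backwards. On reaching a record $t\ge T/2$, test $E_s$ for $s=t-\ell-1$. This uses the next $\ell+2$ unexposed periods. Then continue to the next record at or before $t-\ell-2$.

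Each test succeeds with conditional probability at least $T^{-1/4}$. The probability that $\lceil T^{1/3}\rceil$ tests are made and all fail is at most $\exp(-T^{1/12})$. On the two events above, at least that many tests are made. Consequently, with probability at least $0.95$, the bound on the $\mu_t$ holds and some $E_s$ occurs with $t=s+\ell+1$ a record.

For this $s$ and every $t'\ge t$,
$$|\psi_{t'}|=|\psi_t|e^{R_t-R_{t'}}\le T^{-\chi},\qquad|\psi_T|\le e^{-L}.$$
So (A.5) is at most $0.01+C/T+2D_0Ne^{-L}$. This is below $0.05$ when $N\le e^{L/2}$ and $T$ is large.

Apply Lemma 8 conditionally on the weights and marks, and then average. The success probability is at most $(1+0.05+0.05)/2=0.55$. ∎

### A.7 The proof of Theorem 3(c) and (d)

**Step 1: A common prior.** Give each segment its own word, except that $A$ and $B$ share one, so $e_A=e_B$. With two further words $+$ and $-$, put
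$$\phi_j=\tfrac12e_j+\tfrac12g_je_++\tfrac12(1-g_j)e_-.$$
For $j\ne A$, let the $g_j$ be independent and uniform on $[1/4,3/4]$. Let $g_A=g_B+\Delta$. Here $\Delta$ is independent of the other coordinates, has a fair sign, and has $\log|\Delta|$ uniform on $[\log\varepsilon^2,\log\varepsilon]$. The constant $\varepsilon\le1/4$ is chosen below.

To check (C2), put $\Sigma=|x_A+x_B|+\sum_{j\ne A,B}|x_j|$. Then
$$2\|\Phi x\|_1\ge\Sigma+\Big|\sum_jx_jg_j\Big|\ge\max\{\Sigma,|x_A\Delta|\}.$$
Since $\|x\|_1\le\Sigma+2|x_A|$, condition (C2) holds with $\sigma=\varepsilon^2/6$.

Consider a map $g\mapsto g+\Delta w$, where $w$ depends only on the weights. It multiplies $\Delta$ by $\kappa=1+w_A-w_B$. Given $\Delta$, it translates the other coordinates. If $\kappa\ne0$, it therefore changes the prior in TV by at most
$$\frac{|\log|\kappa||}{\log(1/\varepsilon)}+2\varepsilon\|w\|_1.\tag{A.6}$$

**Step 2: Part (d).** The shear in (A.4) is such a map, with $\kappa=1$ and $\|w\|_1=\|\zeta\|_1$. By Lemma 7, the two patterns have average TV distance at most $E\min\{1,2\varepsilon\|\zeta\|_1\}$, for every $N$. For small $\varepsilon$ this is at most $0.1$, and Lemma 8 proves (d).

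**Step 3: A recurrence for part (c).** In Scenario 3, consider an interior period $t$. Let $y_{t,1},y_{t,2},y_{t,3}\in\mathbb R^r$ be the weights of the rotating slots, and let $Z_t$ be the $r\times(r-1)$ matrix of transient weights. Put
$$q_{t,i}=\det[Z_t,y_{t,i}].$$

If $\langle q_t,x\rangle=0$, then $\sum_ix_iy_{t,i}$ lies in the column space of $Z_t$. A shift $x$ of the rotating slots can then be cancelled by a shift of the transient segments of $\ell_1$ norm at most $K^2\|x\|_\infty/\mu_t$.

Extend the interior weights to an i.i.d. sequence indexed by $\mathbb Z$. The coordinates of $q_t$ are exchangeable, and $E|\log|q_{t,i}||<\infty$ by (A.1). Moreover,
$$P(\langle q_t,x\rangle=0)=0\qquad\text{for every }x\ne0.\tag{A.7}$$
Indeed, $\langle q_t,x\rangle$ is a polynomial in the weights. It equals $\pm x_i$ when the $r$ documents are concentrated, respectively, on the transient slots and on rotating slot $i$.

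We study the equations
$$q_{t,1}u_{t-2}+q_{t,2}u_{t-1}+q_{t,3}u_t=0.\tag{A.8}$$
They say that $(u_{t-1},u_t)^\top=M_t(u_{t-2},u_{t-1})^\top$, where
$$M_t=\begin{pmatrix}0&1\\-q_{t,1}/q_{t,3}&-q_{t,2}/q_{t,3}\end{pmatrix}.$$

**Step 4: A decaying solution.** We use two classical results on i.i.d. invertible $2\times2$ matrices with $E\log^+\|M^{\pm1}\|<\infty$.

- *Furstenberg's theorem* (Furstenberg, 1963; Bougerol and Lacroix, 1985). Suppose that $|\det M|=1$. Suppose also that the closed group generated by the support is noncompact and preserves no finite union of lines. Then the top Lyapunov exponent is positive.
- *Oseledets' theorem* (Oseledets, 1968). The two exponents sum to $E\log|\det M|$. If they differ, there is almost surely a line, measurable with respect to the matrices, on which the products grow at the lower exponent.

Apply the first result to $M_t/\sqrt{|\det M_t|}$. Its upper right entry is $|q_{t,3}/q_{t,1}|^{1/2}$, which is unbounded on the support. So the group is noncompact.

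By (A.7), the image of any nonhorizontal line has an atomless law. The horizontal line is mapped to the vertical one. So no finite union of lines is preserved.

Exchangeability gives $E\log|\det M_t|=0$. The exponents of $M_t$ are therefore $\lambda$ and $-\lambda$ for some $\lambda>0$.

It follows that (A.8), for $t\ge m+2$, has a nonzero exponentially decaying solution that depends only on those periods. Use the equation at $m+1$ to define $u_{m-1}$. By (A.7), this value is nonzero almost surely.

The reversed recurrence has the same law. In the same way, we get a solution for $t\le m-1$ that decays to the left and has $u_{m-1}\ne0$. Normalize both solutions to have $u_{m-1}=1$, and join them.

The resulting sequence satisfies (A.8) for every $t\ne m$ and is independent of period $m$. It obeys
$$|u_j|\le Y_0e^{-\lambda|j-m|/2},$$
where $Y_0$ is almost surely finite and its law does not depend on $T$.

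**Step 5: Exchanging the two endings.** Put
$$L_0=q_{m,1}u_B+q_{m,2}+q_{m,3}u_m,\qquad L_1=q_{m,1}u_A+q_{m,2}+q_{m,3}u_m.$$
Both are nonzero almost surely, by (A.7). On the rotating segments, define $w=-q_{m,1}u/L_1$. Then
$$\kappa=1+w_A-w_B=L_0/L_1\ne0.$$

Compare pattern 0 at $g$ with pattern 1 at $g+\Delta w$. The probabilities of all words other than $+$ and $-$ agree, because $e_A=e_B$. In period $t$, the values of $g$ in the rotating slots differ by $\Delta x_t$, where
$$x_t=(w_{t-2},w_{t-1},w_t)\quad(t\ne m),\qquad x_m=(1+w_A,w_{m-1},w_m).$$
In every interior period, $\langle q_t,x_t\rangle=0$. By Step 3, we can define $w$ on the transient segments so that all interior document distributions agree exactly. Set $w=0$ on the remaining segments.

By (A.1) and the Borel–Cantelli lemma, $\log(1/\mu_t)=o(|t-m|)$ almost surely. Summing over all $t\in\mathbb Z$ therefore bounds $\|w\|_1$ by an almost surely finite variable $Y_1$. The document distributions in periods 1 and $T$ differ in total by at most $Y_2e^{-\lambda T/5}$, with $Y_2$ almost surely finite. The law of $(\kappa,Y_1,Y_2)$ depends on neither $T$ nor $\varepsilon$.

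By Lemma 7 and (A.6), the average TV distance between the two patterns is at most
$$E\min\Big\{1,\ \frac{|\log|\kappa||}{\log(1/\varepsilon)}+2\varepsilon Y_1+NY_2e^{-\lambda T/5}\Big\}.$$
Let $N\le e^{\lambda T/6}$. By dominated convergence, this expectation is at most $0.1$ once $\varepsilon$ is small and $T$ is large. Lemma 8 proves (c).

Finally, take $\sigma_0=\varepsilon^2/6$, with $\varepsilon$ small enough for Steps 2 and 5. Since $\sigma_0\le1/4$, all four constructions lie in $\mathcal C_\sigma$ for $\sigma\le\sigma_0$. ∎
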